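# The price of curvature for principal components of sparse longitudinal data on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal components of manifold-valued longitudinal data are computed from logarithms taken at an estimated Fréchet mean. We determine how their accuracy depends on nonpositive curvature. Suppose that $n$ subjects each have $m\ge2$ visits at uniform random times, that the responses lie in a set of radius one, and that the errors are centered in the tangent space at the mean. Suppose also that the law of the data has smoothness $\alpha\in[1,2]$ in time and that the leading eigenvalue has a fixed gap. Let $r=\max\{(nm)^{-\alpha/(2\alpha+1)},n^{-1/2}\}$ and $\kappa\ge1$. For $p\times p$ positive definite matrices with log-eigenvalues in $[-\kappa,\kappa]$, under the rescaled affine-invariant metric, the minimax squared risk for the leading eigenfunction is of order
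$$\min(\kappa r^2,\;pr,\;1),$$
with constants free of $n$, $m$, $\kappa$ and $p$. On hyperbolic spaces of curvature $-\kappa^2$ it is of order $\min(\kappa r^2,r)$ in every dimension. Its worst case over Hadamard manifolds with curvature at least $-\kappa^2$ is of order $\min(\kappa r^2,1)$, and occurs in dimension three. One plug-in estimator attains all three rates. The main tool is a new inequality for the matrix logarithm, which extends an argument from the Paulsen problem in frame theory.

**KEYWORDS**

affine-invariant metric, Fréchet mean, functional principal component analysis, minimax rate, Paulsen problem, symmetric positive definite matrices

## 1 | INTRODUCTION

For sparse Euclidean longitudinal data, principal components are estimated by pooling pairs of visits across subjects (Yao *et al.*, 2005). The mean and the eigenfunctions then converge at one-dimensional smoothing rates (Hall *et al.*, 2006; Cai and Yuan, 2011). On a Riemannian manifold, the data are first linearized by logarithm maps at the Fréchet mean curve (Dai and Müller, 2018; Lin and Yao, 2019). Dai *et al.* (2021) developed this approach for sparse designs and applied it to brain connectivity matrices under the affine-invariant metric. Shao *et al.* (2022) gave an intrinsic formulation.

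Dai *et al.* (2021) found that a fixed manifold leaves the Euclidean rates unchanged. They named high curvature and infinite dimension among the limits of their method, and left these open. More recently, Chang and Hu (2026) obtained minimax rates for the mean, covariance and principal components, with constants that are uniform over classes of fixed geometry. They showed that an error in the mean can enter the covariance at first order, and computed curvature factors in matched experiments. For concentrated data, curvature corrections to the mean were derived by Pennec (2019). We are not aware of minimax rates for principal components that remain sharp when curvature and dimension grow with the sample size.

Under nonpositive curvature the mean is not the obstacle, since it admits risk bounds that do not involve the geometry (Sturm, 2003; Schötz, 2026). The obstacle is the linearization. At curvature $-\kappa^2$, the logarithm of a point at unit distance has a Lipschitz constant of order $\kappa$ in its base point. If the mean has error $r$, this suggests a squared error $\kappa^2r^2$ for the components, and complete failure once $\kappa$ exceeds $1/r$.

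Both suggestions are wrong, and we find the correct rates for the bounded-data model of Sections 2 and 3. First, we prove a stability inequality for logarithms at a Fréchet mean. For matrices, its proof starts from an inequality for unit vectors that Hamilton and Moitra (2021) used in their solution of the Paulsen problem. We lift that inequality to subspaces and then to matrix logarithms. Second, we deduce that curvature costs at most a factor $\kappa$ in squared risk, in any dimension. Third, we show that the cost stops growing on hyperbolic spaces and for matrices of fixed size. There the components can be estimated at the square root of the Euclidean rate, however large $\kappa$ is. Finally, we prove matching lower bounds for the leading eigenfunction, including the dependence on the matrix size. We also construct three-dimensional manifolds on which the cost does not stop growing. All proofs are in the Supporting Information.

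## 2 | METHODOLOGY

### 2.1 | Preliminaries for manifolds

Let $\mathcal M$ be a finite-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Write $d$ for its distance and $|\cdot|$ for the norm of a tangent vector or tensor. We use three standard facts (Bridson and Haefliger, 1999; Sturm, 2003; Afsari *et al.*, 2013).

- Each map $\mathrm{Log}_x:\mathcal M\to T_x\mathcal M$ is 1-Lipschitz.
- A probability measure $\nu$ with a finite second moment has a unique Fréchet mean $x$. It is characterized by $\int\mathrm{Log}_xy\,d\nu(y)=0$, and lies in every closed convex set that carries $\nu$.
- The Hessian of $\frac12d^2(\cdot,y)$ has eigenvalues at least one. If the curvature is at least $-\kappa^2$, they are at most $\kappa\ell\coth(\kappa\ell)\le1+\kappa\ell$ at distance $\ell$ from $y$.

The responses lie in a closed convex set $\mathcal K$ of radius at most one. We consider three geometries. Each has a parameter $\kappa\ge1$ and an index $p$.

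(M1) $\mathcal M$ consists of the $p\times p$ symmetric positive definite matrices, $p\ge2$, with
$$d(x,y)=\frac{\|\log(x^{-1/2}yx^{-1/2})\|_F}{\kappa\sqrt p},\qquad \mathcal K=\{y:e^{-\kappa}I\preceq y\preceq e^{\kappa}I\}.$$

(M2) $\mathcal M$ is a hyperbolic space of curvature $-\kappa^2$ and dimension at least two, and $\mathcal K$ is a closed unit ball. We put $p=2$.

(M3) $\mathcal M$ is any Hadamard manifold with curvature at least $-\kappa^2$, and $\mathcal K$ is a closed unit ball. We put $p=\infty$.

The metric in (M1) is the affine-invariant metric, in units for which $\mathcal K$ has radius one. The set $\mathcal K$ is convex because the matrix geometric mean is monotone (Bhatia, 2007). In all three cases define
$$\omega(z)=\min(\kappa z^2,\;pz,\;1),\tag{1}$$
where the middle term is omitted if $p=\infty$.

### 2.2 | Statistical model

We observe $(T_{ij},Y_{ij})$, $j=1,\dots,m$, for independent and identically distributed subjects $i=1,\dots,n$. Here $m\ge2$, and $N=nm$. Subject $i$ has a latent trajectory $X_i$, a copy of a jointly measurable process $X$ on $[0,1]$.

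(X0) The process $X$ has finite second moments, with Fréchet mean $\mu(t)$ and logarithm process $L(t)=\mathrm{Log}_{\mu(t)}X(t)$. The $T_{ij}$ are independent, uniform on $[0,1]$, and independent of the trajectories.

(Y0) Given $X_i$ and the visit times, the $Y_{ij}$ are independent with laws $Q(X_i,T_{ij})$. The unknown kernel $Q$ is supported in $\mathcal K$, and for each $t$, almost surely,
$$\int\mathrm{Log}_{\mu(t)}y\;Q(X,t)(dy)=L(t).$$

For responses in $\mathcal K$, condition (Y0) covers noiseless data and the model $Y_{ij}=\mathrm{Exp}_{\mu(T_{ij})}\{L_i(T_{ij})+\epsilon_{ij}\}$ of Dai *et al.* (2021). It does not require the errors to be isotropic or independent of $X_i$.

Two visits at times $s$ and $t$ have joint law $P_{s,t}=E\{Q(X,s)\otimes Q(X,t)\}$. By (Y0), $\mu(s)$ is the Fréchet mean of the first marginal, so $\mu(s)\in\mathcal K$. The covariance function is
$$\Gamma(s,t)=E\{L(s)\otimes L(t)\}=\int\mathrm{Log}_{\mu(s)}y\otimes\mathrm{Log}_{\mu(t)}y'\;dP_{s,t}(y,y').\tag{2}$$
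It defines an operator on the square integrable vector fields along $\mu$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. We write $\|\cdot\|$ for the $L^2$ norm of a field and for the Hilbert–Schmidt norm of an operator.

### 2.3 | Estimation

For a smoothness order $\alpha\in[1,2]$, put
$$r=\max\{N^{-\alpha/(2\alpha+1)},\,n^{-1/2}\},\qquad h=r^{1/\alpha}.\tag{3}$$
We need nonnegative weights, so we control boundary bias by shrinking the window. Let
$$h_s=\max\Big\{r,\ \min\Big(h,\frac s2,\frac{1-s}2\Big)\Big\},\qquad I_s=[s-h_s,s+h_s]\cap[0,1],$$
and let $K_s$ be the uniform density on $I_s$. Write $\mathrm{Avg}$ for the average over all $i$ and all ordered pairs $j\ne l$. The estimators are
$$\hat\mu(s)=\operatorname*{arg\,min}_{x\in\mathcal M}\sum_{i,j}K_s(T_{ij})\,d^2(x,Y_{ij}),\tag{4}$$
$$\hat\Gamma(s,t)=\mathrm{Avg}\;K_s(T_{ij})K_t(T_{il})\;\mathrm{Log}_{\hat\mu(s)}Y_{ij}\otimes\mathrm{Log}_{\hat\mu(t)}Y_{il}.\tag{5}$$
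All observations in a window are linearized at one point, their own Fréchet mean. This differs from Dai *et al.* (2021), and it is what allows Theorem 1 to be applied without sample splitting.

As a safeguard, divide $[0,1]^2$ into $J^2$ equal squares, with $J=\lceil2/r\rceil$. Let $\mathcal E$ be the event that each square contains a fraction between $1/(2J^2)$ and $2/J^2$ of the pairs $(T_{ij},T_{il})$. If $\mathcal E$ fails, set $\hat\Gamma=0$ and let $\hat\mu$ be a fixed point of $\mathcal K$.

Let $\hat\lambda_k$ be the $k$th largest eigenvalue of $\hat\Gamma$, and $\hat\phi_k$ a unit eigenfunction. If there are fewer than $k$ positive eigenvalues, take $\hat\lambda_k=0$ and any unit field. As in Lin and Yao (2019) and Shao *et al.* (2022), estimates are compared with their targets after parallel transport along the geodesic from $\hat\mu(t)$ to $\mu(t)$. The sign of $\hat\phi_k$ is chosen to minimize the error.

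## 3 | MINIMAX PROPERTIES

The first result is deterministic. For $x,x'\in\mathcal K$, let $\mathcal T$ be parallel transport along the geodesic from $x'$ to $x$, and put
$$\Delta(y)=\mathrm{Log}_xy-\mathcal T\,\mathrm{Log}_{x'}y.$$

**Theorem 1.** *Assume (M1), (M2) or (M3). Let $x,x'\in\mathcal K$, let $\nu$ be any probability measure on $\mathcal K$, and put $z=|\int\Delta\,d\nu|$. Then*
$$d(x,x')\le z,\qquad\int|\Delta(y)|^2\,d\nu(y)\le112\,\omega(z).\tag{6}$$

If $x'$ is the Fréchet mean of $\nu$, then $z=|\int\mathrm{Log}_xy\,d\nu(y)|$. Thus, when the logarithms at $x$ are nearly centered, exact recentering changes them little in mean square. Under (M1) and (M2) this holds uniformly in $\kappa$, although an individual logarithm has no such continuity in its base point.

The statistical results require two more conditions.

(S0) For every $g:\mathcal K^2\to\mathbb R$ that is 1-Lipschitz in each argument, $F(s,t)=\int g\,dP_{s,t}$ satisfies, whenever the times lie in $[0,1]$,
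$$|F(s+u,t)-F(s,t)|\le\Lambda|u|,\qquad|F(s+u,t)+F(s-u,t)-2F(s,t)|\le2\Lambda|u|^\alpha.$$

(E0) For the index $k$ of interest, $\lambda_k-\lambda_{k+1}\ge\gamma>0$. If $k>1$, also $\lambda_{k-1}-\lambda_k\ge\gamma$.

Condition (S0) involves no chart, frame or embedding. For noiseless data it holds with $\alpha=1$ if $Ed\{X(s),X(t)\}\le\Lambda|s-t|$. It holds with $\alpha=2$ if $Q(X,t)$ has a density that is twice continuously differentiable in $t$ and both derivatives have expected $L^1$ norm at most $\Lambda$. Smooth densities are a usual assumption in Fréchet regression (Petersen and Müller, 2019; Schötz, 2022).

**Theorem 2.** *Assume one of (M1)–(M3), together with (X0), (Y0), (S0) and (E0), where $1\le\alpha\le2$. There is a constant $C$, depending only on $\Lambda$ and $\gamma$, such that for all $n\ge1$ and $m\ge2$,*
$$E\int_0^1d^2\{\hat\mu(t),\mu(t)\}\,dt\le Cr^2,\tag{7}$$
$$E\|\hat\phi_k-\phi_k\|^2+E(\hat\lambda_k-\lambda_k)^2\le C\,\omega(r),\tag{8}$$
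$$E\|\hat\Gamma-\Gamma\|^2\le C\Big\{\omega(r)+\frac{r^2}{mh}\Big\}.\tag{9}$$

A lower bound should not depend on how different tangent spaces are identified. We therefore prove it for an easier target, the real function $t\mapsto|\phi_1(t)|$. Let $\mathcal P$ be the class of laws satisfying (X0), (Y0), (S0) and (E0) with $k=1$. Define
$$\mathcal R=\inf_{\hat f}\,\sup_{\mathcal P}\;E\int_0^1\{\hat f(t)-|\phi_1(t)|\}^2\,dt,$$
where the infimum is over all estimators.

**Theorem 3.** *There are absolute constants $c,\gamma_0>0$ such that the following holds for $\Lambda\ge1$, $0<\gamma\le\gamma_0$, $1\le\alpha\le2$, $\kappa\ge1$, $n\ge1$ and $m\ge2$. Under (M1) and under (M2),*
$$\mathcal R\ge c\,\omega(r).\tag{10}$$
*There is also a three-dimensional manifold satisfying (M3), depending on $\kappa$ and $r$, on which (10) holds with $p=\infty$. In each case the minimax squared Hilbert–Schmidt risk for $\Gamma$ is at least $c\gamma^2\omega(r)$.*

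Parallel transport preserves lengths, so Theorems 2 and 3 identify $\omega(r)$ as the minimax rate for $\phi_1$. It is also the minimax rate for the whole covariance function whenever $\kappa mh\ge1$, because then $r^2/(mh)\le\min(\kappa r^2,r)$.

The rate has three regimes. (a) For bounded $\kappa$, the risk has the Euclidean order $r^2$ in every dimension. (b) As $\kappa$ grows, the risk grows linearly, until $\kappa$ reaches $\min(p/r,1/r^2)$. (c) Beyond that point it stays at $\min(pr,1)$. In every regime the risk for $\phi_1$ has reached its dense-design order once $m\ge n^{1/(2\alpha)}$.

The loss is not merely an effect of roughness in time. For dense designs, the laws used to prove (10) have a constant mean curve and a smooth covariance of rank two.

## 4 | APPLICATIONS

Throughout this section, $\Lambda$ and $\gamma$ are fixed as in Theorem 3, in the units of Section 2.1.

### 4.1 | Ill-conditioned matrices

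The connectivity matrices of Dai *et al.* (2021) fall under (M1), where $2\kappa$ bounds the logarithm of the condition number. Take $\alpha=2$ and fix $p$. The minimax root mean squared error for the leading mode of variation has the following orders.

| Design | Bounded $\kappa$ | Worst case over $\kappa$ |
|---|---|---|
| Bounded $m$ | $n^{-2/5}$ | $n^{-1/5}$ |
| $m\ge n^{1/4}$ | $n^{-1/2}$ | $n^{-1/4}$ |

Ill conditioning therefore halves the exponent in the worst case, and never does more. The same table holds for hyperbolic spaces, uniformly in their dimension.

### 4.2 | Growing dimension

Now let both $p$ and $\kappa$ depend on $n$ in (M1). The leading eigenfunction can be estimated consistently, uniformly over $\mathcal P$, if and only if
$$\min(\kappa,p^2)\,r^2\to0.$$
For dense designs this reads $n\gg\min(\kappa,p^2)$. For two visits per subject and $\alpha=2$, it reads $n\gg\min(\kappa,p^2)^{5/4}$. Neither large matrices nor ill-conditioned matrices prevent consistency by themselves. Only the combination can.

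## 5 | CONCLUDING REMARKS

The geometry affects the two stages of Riemannian principal component analysis differently. The mean is estimated at a rate free of the geometry, while the leading eigenfunction has squared risk of order $\omega(r)$. The ceiling $pr$ comes from the structure of the matrix and hyperbolic geometries. By the three-dimensional example, low dimension alone does not provide it.

The results are restricted to bounded data, nonpositive curvature, uniform visit times and $1\le\alpha\le2$. The lower bounds use errors whose law depends on the trajectory, so a model with independent isotropic errors may allow better rates. We do not claim that the eigenvalue bound is sharp, or that (9) is sharp when $\kappa mh<1$. Positive curvature, stratified spaces and the recovery of individual trajectories are not treated.

## SUPPORTING INFORMATION

## Appendix A | Proof of Theorem 1

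### A.1 | General manifolds

This step is the co-coercivity argument familiar from stochastic optimization (Johnson and Zhang, 2013). Put $H=\mathrm{Log}_xx'$. Differentiating the logarithm along the geodesic from $x$ to $x'$ in a parallel frame gives $\Delta(y)=\mathcal H_yH$. Here $\mathcal H_y$ is the average along this geodesic of the Hessian of $\frac12d^2(\cdot,y)$. Since $\mathcal H_y\succeq I$,
$$\langle H,\Delta(y)\rangle\ge|H|^2.\tag{A1}$$
Integrating against $\nu$ gives $|H|\le z$. Also $|\Delta|\le4$, because $\mathcal K$ has diameter at most two.

Under (M2) and (M3) we have $\mathcal H_y\preceq3\kappa I$, so $|\Delta(y)|^2\le3\kappa\langle H,\Delta(y)\rangle$. Hence $\int|\Delta|^2d\nu\le3\kappa z^2$. This proves the theorem under (M3).

### A.2 | An inequality for the matrix logarithm

In this subsection $\langle A,A'\rangle=\mathrm{tr}(AA')$.

**Lemma 1.** *Let $H=\mathrm{diag}(h_1,\dots,h_p)$. Let $b$ be the strictly increasing map from the set $\{0,h_1,\dots,h_p\}$ onto consecutive integers with $b(0)=0$, and put $B=\mathrm{diag}\{b(h_a)\}$. For symmetric $U$, let $U'=\log(e^{-H/2}e^Ue^{-H/2})$. If $R\ge\max(1,\|U\|_{\rm op},\|U'\|_{\rm op})$, then*
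$$\|U-U'\|_F^2\le56R\,\langle B,U-U'\rangle,\qquad\|U-U'\|_F^2\le7R\,\langle H,U-U'\rangle.$$

The matrix $B$ does not depend on $U$, and $\|B\|_F\le p^{3/2}$ however large $H$ is.

*Proof.* Let $A$ denote either $2B$ or $H/4$.

*Step 1: unit vectors.* Let $v$ be a unit vector, and let $v'$ be $e^{-H/2}v$ normalized to unit length. We claim that
$$|v-v'|^2\le\langle A,vv^{\mathrm T}-v'v'^{\mathrm T}\rangle.\tag{A2}$$
For $A=2B$ this is, in essence, the inequality of Hamilton and Moitra (2021).

Put $\pi_a=v_a^2$ and $\pi'_a=v_a'^2$. Then $\pi'_a=\pi_ae^{c_0-h_a}$ for a constant $c_0$. Corresponding coordinates of $v$ and $v'$ have the same sign, so
$$|v-v'|^2=\sum_a\big(\sqrt{\pi_a}-\sqrt{\pi'_a}\big)^2\le\sum_a|\pi_a-\pi'_a|.$$
Choose a half-integer $b^*$ with $b(h_a)>b^*$ if $h_a>c_0$, and $b(h_a)<b^*$ otherwise. Since both $\pi$ and $\pi'$ sum to one,
$$\sum_ab(h_a)(\pi_a-\pi'_a)=\sum_a\{b(h_a)-b^*\}(\pi_a-\pi'_a)\ge\frac12\sum_a|\pi_a-\pi'_a|.$$
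This gives (A2) for $A=2B$. For $A=H/4$, sum the elementary inequality
$$\big(\sqrt{\pi_a}-\sqrt{\pi'_a}\big)^2\le\tfrac14(\pi_a-\pi'_a)\log(\pi_a/\pi'_a)$$
over the indices with $\pi_a>0$.

*Step 2: subspaces.* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto a subspace $S$ and onto $S'=e^{-H/2}S$. Choose an orthonormal basis $(v_i)$ of $S$ that diagonalizes the quadratic form $v^{\mathrm T}e^{-H}v$ on $S$. The vectors $v'_i$ of Step 1 are then an orthonormal basis of $S'$. Therefore
$$\|\Pi-\Pi'\|_F^2=2\sum_i\mathrm{dist}^2(v_i,S')\le2\sum_i|v_i-v_i'|^2\le2\langle A,\Pi-\Pi'\rangle.\tag{A3}$$

*Step 3: the logistic function.* Let $\sigma(u)=e^u/(1+e^u)$ and fix $\ell\in\mathbb R$. Apply (A3) in $\mathbb R^{2p}$ to $H\oplus0$. Because $b(0)=0$, the corresponding matrix is $A\oplus0$. Take
$$S=\{(Zv,v):v\in\mathbb R^p\},\qquad Z=e^{(U-\ell I)/2}.$$
The upper left block of $\Pi$ is
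$$Z(I+Z^{\mathrm T}Z)^{-1}Z^{\mathrm T}=ZZ^{\mathrm T}(I+ZZ^{\mathrm T})^{-1}=\sigma(U-\ell I).$$
The subspace $S'$ has the same form with $e^{-H/2}Z$ in place of $Z$. Hence the upper left block of $\Pi'$ is $\sigma(U'-\ell I)$. With $\Theta_\ell=\sigma(U-\ell I)-\sigma(U'-\ell I)$, we obtain
$$\|\Theta_\ell\|_F^2\le2\langle A,\Theta_\ell\rangle.$$

*Step 4: the logarithm.* The identity $\int_{\mathbb R}\{\sigma(u-\ell)-\sigma(-\ell)\}\,d\ell=u$ gives $\int_{\mathbb R}\Theta_\ell\,d\ell=U-U'$. Let $f(u)=\int_{-R}^R\sigma(u-\ell)\,d\ell$. By the Cauchy–Schwarz inequality and Step 3,
$$\|f(U)-f(U')\|_F^2\le2R\int_{\mathbb R}\|\Theta_\ell\|_F^2\,d\ell\le4R\,\langle A,U-U'\rangle.$$
On $[-R,R]$ we have $f'(u)=\sinh R/(\cosh u+\cosh R)\ge\frac12\tanh1$. If $(u_i,e_i)$ and $(u'_j,e'_j)$ are the eigenpairs of $U$ and $U'$, then
$$\|f(U)-f(U')\|_F^2=\sum_{i,j}\{f(u_i)-f(u_j')\}^2(e_i^{\mathrm T}e'_j)^2\ge\frac{\tanh^21}4\,\|U-U'\|_F^2.$$
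Since $16\coth^21<28$, it follows that $\|U-U'\|_F^2\le28R\langle A,U-U'\rangle$. ∎

### A.3 | Matrices and hyperbolic spaces

Assume (M1). Congruences are isometries, so we may take $x=I$ and $x'=e^H$ with $H$ diagonal. Parallel transport from $x'$ to $I$ is $V\mapsto e^{-H/2}Ve^{-H/2}$. Thus $\Delta(y)=U-U'$ with $U=\log y$.

The eigenvalues of $x^{-1}y$ and $x'^{-1}y$ are unchanged by congruence, so Lemma 1 applies with $R=2\kappa$. Integrate it against $\nu$, and recall that $|\cdot|=\|\cdot\|_F/(\kappa\sqrt p)$. This gives
$$\int|\Delta|^2d\nu\le\frac{112\kappa\,p^{3/2}}{\kappa\sqrt p}\,z=112\,pz,\qquad\int|\Delta|^2d\nu\le14\kappa|H|z\le14\kappa z^2.$$

Assume (M2), in dimension $q$. The set $\{gg^{\mathrm T}:g\in SO_0(q,1)\}$ is a totally geodesic copy of hyperbolic space among the positive definite matrices (Bridson and Haefliger, 1999, Chapter II.10). The group $SO_0(q,1)$ acts transitively on it by congruence.

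A boost of rapidity $t$ has singular values $e^t,e^{-t},1,\dots,1$. So if two points have distance $\ell$ in curvature $-\kappa^2$, their relative matrix logarithm has eigenvalues $2\kappa\ell,-2\kappa\ell,0,\dots,0$. Hence $|\cdot|=\|\cdot\|_F/(2\sqrt2\kappa)$, we may take $R=4\kappa$, and $\|B\|_F\le\sqrt2$. Lemma 1 gives $\int|\Delta|^2d\nu\le112z$. Together with Section A.1, this proves Theorem 1. ∎

## Appendix B | Proof of Theorem 2

Constants $C$ depend only on $\Lambda$ and $\gamma$. From (3),
$$r\le h\le1,\qquad n^{-1}\le r^2,\qquad(Nh)^{-1}\le r^2,\qquad Nr^2\ge N^{1/5},\qquad(mh)^{-1}\le n^{1/3}.$$
The function $z\mapsto\omega(\sqrt z)$ is concave and nondecreasing. Moreover $\omega(az)\le a^2\omega(z)$ for $a\ge1$, and $\omega(r)\ge r^2$.

*Step 1: the windows.* We have $|I_s|\ge h_s\ge r$, and $s\mapsto h_s$ is $\frac12$-Lipschitz. If $T\in I_s$, then $\frac23h_T\le h_s\le2h_T$. Also $h/r\le1/h$. Therefore
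$$\sup_T\int_0^1K_s(T)\,ds\le6,\qquad\int_0^1\frac{ds}{h_s}\le\frac1h+4+4\log\frac hr\le\frac5h.\tag{B1}$$
Either $I_s$ is symmetric about $s$, or $h_s=r$. In both cases every $F$ in (S0) satisfies
$$\Big|\int K_s(s')F(s',t)\,ds'-F(s,t)\Big|\le\Lambda r.\tag{B2}$$
By symmetry the same holds in the second variable.

*Step 2: the design.* The fraction of pairs in a given square is an average, over permutations of the visits, of binomial proportions. Each proportion is based on $n\lfloor m/2\rfloor\ge N/3$ independent pairs. By Jensen's inequality the fraction obeys the binomial Chernoff bounds (Hoeffding, 1963). Since $J\le3/r$,
$$P(\mathcal E^c)\le2J^2\exp\{-N/(24J^2)\}\le C/N\le Cr^2.$$
As $J|I_s|\ge2$, the window $I_s$ contains at least $J|I_s|/3$ grid intervals and is covered by at most $2J|I_s|$. So on $\mathcal E$, for all $s$ and $t$,
$$\frac16\le w(s):=\frac1N\sum_{i,j}K_s(T_{ij})\le4,\qquad\mathrm{Avg}\,K_s(T_{ij})K_t(T_{il})\le8.\tag{B3}$$
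In particular, $\|\hat\Gamma\|\le32$ always.

*Step 3: the estimated base point.* Put $A_{ij}(s)=K_s(T_{ij})\mathrm{Log}_{\mu(s)}Y_{ij}$ and $\bar A=N^{-1}\sum_{i,j}A_{ij}$. Apply (B2) to $g(y,y')=\langle\mathrm{Log}_{\mu(s)}y,v\rangle$ for unit vectors $v$. This gives $|E\bar A(s)|\le\Lambda r$. Subjects are independent, and
$$E\Big\{\frac1m\sum_jK_s(T_{ij})\Big\}^2\le1+\frac1{mh_s}.\tag{B4}$$
With (B1), it follows that $E\|\bar A\|^2\le Cr^2$.

On $\mathcal E$, let $\nu_s$ give mass $K_s(T_{ij})/\{Nw(s)\}$ to $Y_{ij}$. Its Fréchet mean is $\hat\mu(s)$. Apply Theorem 1 to $\nu_s$ with $x=\mu(s)$ and $x'=\hat\mu(s)$, and write $\Delta_s$ for the corresponding $\Delta$. Here $z=|\bar A(s)|/w(s)\le6|\bar A(s)|$. The first inequality in (6) proves (7). The second gives
$$e^2(s):=\frac1N\sum_{i,j}K_s(T_{ij})|\Delta_s(Y_{ij})|^2\le C\omega(|\bar A(s)|).$$

Let $\tilde\Gamma=\mathrm{Avg}\,A_{ij}\otimes A_{il}$ be the estimator with the true base points. After transport,
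$$|\hat\Gamma(s,t)-\tilde\Gamma(s,t)|\le2\,\mathrm{Avg}\,K_s(T_{ij})K_t(T_{il})\{|\Delta_s(Y_{ij})|+|\Delta_t(Y_{il})|\}.$$
Apply the Cauchy–Schwarz inequality with (B3), and integrate using (B1). On $\mathcal E$ this gives $\|\hat\Gamma-\tilde\Gamma\|^2\le C\int e^2(s)\,ds$. By Jensen's inequality,
$$E\{\mathbf 1_{\mathcal E}\|\hat\Gamma-\tilde\Gamma\|^2\}\le C\omega(r).\tag{B5}$$

*Step 4: the true base point.* The integrand in (2) is 2-Lipschitz in each argument. Testing it against unit tensors and using (B2) twice gives $\|E\tilde\Gamma-\Gamma\|\le4\Lambda r$.

Write $\tilde\Gamma=n^{-1}\sum_i\tilde\Gamma_i$, where $\tilde\Gamma_i$ is the average over the pairs of subject $i$. By (B1), $\|A_{ij}\|^2\le24/r$, so $\|\tilde\Gamma_i\|\le24\sqrt n$. Now bound the logarithms by two and classify two pairs of visits by the number of visits they share. Since $EK_s(T)K_t(T)\le\min(1/h_s,1/h_t)$, we obtain
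$$E|\tilde\Gamma_i(s,t)|^2\le C\Big(1+\frac1{mh_s}\Big)\Big(1+\frac1{mh_t}\Big).$$
Hence $E\|\tilde\Gamma_i\|^2\le C\{1+(mh)^{-1}\}^2$. Dividing by $n$ gives $E\|\tilde\Gamma-E\tilde\Gamma\|^2\le C\{r^2+r^2/(mh)\}$, and (9) follows.

We next use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $n$ independent centered vectors have norm at most $M$ and second moment at most $v$, their average exceeds $a$ in norm with probability at most $2\exp\{-na^2/(2v+2Ma/3)\}$. Here $v\le Cn^{2/3}$ and $M\le48\sqrt n$, so
$$P(\|\tilde\Gamma-E\tilde\Gamma\|>\gamma/8)\le2\exp(-n^{1/3}/C)\le Cr^2.\tag{B6}$$

Since $\lambda_k\ge\gamma$ and $|\Gamma|\le4$, the eigenvalue equation gives $|\phi_k|\le4/\gamma$. By (B1), $|\langle A_{il},\phi_k\rangle|\le C$. Thus $|(\tilde\Gamma_i\phi_k)(s)|\le Cm^{-1}\sum_jK_s(T_{ij})$. Now (B4) and the bias bound yield
$$E\|(\tilde\Gamma-\Gamma)\phi_k\|^2\le Cr^2.\tag{B7}$$

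*Step 5: perturbation.* The loss in (8) is bounded, so we may assume $4\Lambda r\le\gamma/8$. By Step 2, (B5), (B6) and Markov's inequality, the event $\mathcal E\cap\{\|\hat\Gamma-\Gamma\|\le\gamma/2\}$ fails with probability at most $C\omega(r)$.

On this event, Weyl's inequality gives $|\hat\lambda_k-\lambda_k|\le\gamma/2$. It also places the rest of the spectrum of $\hat\Gamma$ at distance at least $\gamma/2$ from $\lambda_k$. With $a=\langle\hat\phi_k,\phi_k\rangle\ge0$,
$$\begin{aligned}\|(\hat\Gamma-\Gamma)\phi_k\|^2&=\|(\hat\Gamma-\lambda_k)\phi_k\|^2\ge(\hat\lambda_k-\lambda_k)^2a^2+\frac{\gamma^2}4(1-a^2)\\&\ge\max\Big\{(\hat\lambda_k-\lambda_k)^2,\ \frac{\gamma^2}8\|\hat\phi_k-\phi_k\|^2\Big\}.\end{aligned}\tag{B8}$$
Combining this with (B5) and (B7) proves (8). ∎

## Appendix C | Proof of Theorem 3

In this appendix $c$ and $C$ denote positive absolute constants.

### C.1 | Reduction to a geometric problem

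**Lemma 2.** *There are absolute constants $\eta,\gamma_0,c>0$ with the following property. Let $x_u$, $|u|\le a$, be a unit-speed geodesic in $\mathcal K$, where $\frac14\le a\le1$. Let $(Z,W)$ be a random pair, with $Z$ a symmetric sign and $W$ taking finitely many values in $\mathcal K$. Let $0<u_1\le a$ and $\delta>0$. Suppose that for all $u\in[0,u_1]$:*

*(i) $E\,\mathrm{Log}_{x_u}W=G(u)\dot x_u$ for a scalar $G(u)$, and $V(u)=E(Z\,\mathrm{Log}_{x_u}W)$ is orthogonal to $\dot x_u$;*

*(ii) $|G(0)|\le a/2$ and $G(0)-G(u_1)\le\eta r$;*

*(iii) $|V(u)|\ge|V(0)|-\delta/2$ and $|V(u_1)|\ge|V(0)|+\delta$.*

*Then $\mathcal R\ge c\delta^2$ whenever $\Lambda\ge1$ and $\gamma\le\gamma_0$.*

*Proof.* By (A1), $G(u)-G(u')\ge u'-u$ for $u<u'$. Hence $\beta(u)=\{u-G(u)\}/a$ is continuous and strictly increasing, with
$$|\beta(0)|\le\tfrac12,\qquad\varepsilon:=\beta(u_1)-\beta(0)\le8\eta r.$$
Fix a nonzero smooth function $\chi$ supported in $[\frac12,1]$, with $\int\chi=0$ and $|\chi|,|\chi'|,|\chi''|\le1$.

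Each subject carries a sign $Z$ and an independent function $\zeta$, specified below, with $|\zeta|\le\frac18$ and $0\le E\zeta(s)\le\varepsilon$. Given these, a response at time $s$ is drawn with probability $\frac12$ from the law of $W$ given $Z$. It equals $x_{\pm a}$ with the remaining probabilities
$$\tfrac14\big[1\pm\{\beta(0)+\zeta(s)+Z\chi(s)/8\}\big]\ge\tfrac1{16}.\tag{C1}$$
Define $u(s)$ by $\beta\{u(s)\}=\beta(0)+E\zeta(s)$, and put $\mu(s)=x_{u(s)}$. The conditional mean of $\mathrm{Log}_{\mu(s)}Y$ is
$$L(s)=Z\psi(s)+\frac a2\{\zeta(s)-E\zeta(s)\}\dot x_{u(s)},\qquad\psi(s)=\frac12V\{u(s)\}+\frac a{16}\chi(s)\dot x_{u(s)}.$$
It has mean zero, so $X=\mathrm{Exp}_\mu L$ has Fréchet mean $\mu$. In both cases below $X$ determines $(Z,\zeta)$, so (X0) and (Y0) hold. Also $a^2\|\chi\|^2/256\le\|\psi\|^2\le4$.

Only the probabilities (C1) depend on time, and $d(x_a,x_{-a})\le2$. The differences in (S0) are therefore at most half the expected absolute differences of $\zeta+Z\chi/8$.

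*Case 1: $r=N^{-\alpha/(2\alpha+1)}$.* Divide $[0,\frac12]$ into $\lceil1/h\rceil$ equal intervals $S_j$, whose length lies between $h/4$ and $h/2$. Fix a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Let $b_j$ be its rescaling to $S_j$. For a binary vector $\mathbf v$, take the nonrandom function $\zeta=\varepsilon\sum_jv_jb_j$.

Since $\varepsilon\le8\eta h^\alpha$, we have $|\zeta'|\le C\eta$. The second differences at lag $u$ are at most $C\varepsilon\min(1,u^2/h^2)\le C\eta|u|^\alpha$. So (S0) holds with $\Lambda=1$ for small $\eta$. The covariance is $\psi\otimes\psi$, so (E0) holds for small $\gamma_0$, and $\phi_1=\psi/\|\psi\|$.

Consider two vectors that differ only in coordinate $j$. Even if the signs $Z_i$ are revealed, the Kullback–Leibler divergence between the two samples is at most
$$2N|S_j|\varepsilon^2\le64\eta^2Nhr^2=64\eta^2.$$
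For small $\eta$, their total variation distance is at most $\frac12$.

Let $y_0$ and $y_1$ be the $L^2(S_j)$ norms of $\psi$ when $v_j=0$ and $v_j=1$. On $S_j$ we have $|\psi(s)|=|V\{u(s)\}|/2$, which is constant when $v_j=0$. By (iii) and the Cauchy–Schwarz inequality, $y_1-y_0\ge|S_j|^{1/2}\delta/8$.

The squared norm $A$ of $\psi$ outside $S_j$ is the same under both laws, and $A\ge c$. The two functions $|\phi_1|$ are therefore separated in $L^2(S_j)$ by at least
$$\frac{y_1}{(A+y_1^2)^{1/2}}-\frac{y_0}{(A+y_0^2)^{1/2}}\ge c|S_j|^{1/2}\delta.$$
By Le Cam's two-point bound, any estimator has squared risk on $S_j$ at least $c|S_j|\delta^2$, on average over the two laws. Average over $\mathbf v$ and sum over $j$, as in Assouad's lemma (Tsybakov, 2009, Chapter 2). This gives $\mathcal R\ge c\delta^2$.

*Case 2: $r=n^{-1/2}$.* Let $\zeta$ be constant in time, with values $\pm\zeta_0$, where $\zeta_0=\|\chi\|/16$. Compare $E\zeta=0$ with $E\zeta=\varepsilon$, which is possible for small $\eta$. These give $u\equiv0$ and $u\equiv u_1$. Condition (S0) holds with $\Lambda=1$.

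The fields $\psi$ and $\dot x_u$ are orthogonal in $L^2$, and their scores are independent. The eigenvalue belonging to $\dot x_u$ is at most $a^2\zeta_0^2/4\le\|\psi\|^2/4$. So (E0) holds for small $\gamma_0$, and again $\phi_1=\psi/\|\psi\|$.

Given the $\zeta_i$, the data have the same law under both hypotheses. The divergence is therefore at most $n\varepsilon^2/\zeta_0^2\le C\eta^2$. The $L^2[0,\frac12]$ norm of $\phi_1$ equals $y/(A+2y^2)^{1/2}$, where $y=|V(u)|/\sqrt8$ and $A=a^2\|\chi\|^2/256$. By (iii), it changes by at least $c\delta$ between the hypotheses. Le Cam's bound finishes the proof. ∎

From now on, put $\eta_1=\min(\frac18,\frac\eta2)$.

### C.2 | A calculation in the hyperbolic plane

In curvature $-1$, take a unit-speed geodesic. Take a point at distance $\kappa/2$ from its origin, at angle $\theta\in(0,\frac14]$ to the geodesic. In a parallel frame, write the logarithm of this point at position $t$ on the geodesic as
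$$(\xi_1(t)-t,\ \xi_2(t))=\ell(t)\,(\cos\vartheta(t),\sin\vartheta(t)).$$
The Hessian of half the squared distance has radial eigenvalue $1$ and transverse eigenvalue $\ell\coth\ell$. Hence $\ell'=-\cos\vartheta$, $\vartheta'=\coth\ell\,\sin\vartheta$, and
$$\xi_1'=-(\ell\coth\ell-1)\sin^2\vartheta,\qquad\xi_2'=(\ell\coth\ell-1)\sin\vartheta\cos\vartheta.$$
For $0\le t\le\frac18$, it follows that $3\kappa/8\le\ell\le\kappa/2$, $\coth\ell\le3$ and $\theta\le\vartheta\le3\theta/2$. On this range $c\kappa\le\ell\coth\ell-1\le\kappa/2$. Therefore
$$0\le\xi_1(0)\le\kappa/2,\qquad-2\kappa\theta^2\le\xi_1'\le0,\qquad\xi_2\ge c\kappa\theta,\qquad\xi_2'\ge c\kappa\theta.\tag{C2}$$

The $2\times2$ positive definite matrices of determinant one form this plane under the norm $\|\cdot\|_F/\sqrt2$. With $D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $O=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the calculation reads
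$$\log\Big[e^{-tD/2}\exp\Big\{\frac\kappa2(D\cos\theta\pm O\sin\theta)\Big\}e^{-tD/2}\Big]=\{\xi_1(t)-t\}D\pm\xi_2(t)O.\tag{C3}$$

### C.3 | Matrices and hyperbolic spaces

We place copies of (C3) along a chain of coordinates. Their effects on the mean nearly cancel, while their effects on the eigenfunction add up. Choose
$$q=\min\{p,\max(2,\lceil\kappa r\rceil)\},\qquad\tau=\min\Big(1,\frac{\kappa r}q\Big),\qquad\theta^2=\frac1{16}\min\Big(1,\frac{qr}\tau\Big),\qquad t_1=\eta_1\tau.$$
We work with $q\times q$ matrices. They are embedded in (M1) by repeating them $\lfloor p/q\rfloor$ times along the diagonal and padding with the identity. A tangent vector $U$ at the identity then has $|U|^2=\varrho\|U\|_F^2/\kappa^2$, where $\varrho=\lfloor p/q\rfloor/p$ lies in $[1/(2q),1/q]$.

Let $\rho$ be the diagonal matrix with entries $(q+1)/2-k$, $k=1,\dots,q$, so that $\|\rho\|_F^2=q(q^2-1)/12$. The geodesic $\exp(2t\rho)$, $|t|\le\kappa/q$, lies in $\mathcal K$. Its half-length $a$ satisfies $a^2=4\varrho\|\rho\|_F^2/q^2\in[\frac18,\frac13]$. Its arc length parameter is $u=aqt/\kappa$. In the parallel frame, $\dot x_u=2\kappa\rho/(aq)$.

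For $1\le k<q$, let $D_k$ and $O_k$ be $D$ and $O$ placed on the coordinates $(k,k+1)$. Put $\pi_k=k(q-k)/q^2$. Direct summation gives
$$\sum_k\pi_kD_k=\frac{2\rho}{q^2},\qquad\sum_k\pi_k^2=\frac{q^4-1}{30q^3}\ge\frac q{32}.$$
Independently of $Z$, choose a parity by a fair coin. Include each $k$ of that parity in a random set $S$ with probability $2\pi_k$. Then $P(k\in S)=\pi_k$, and the selected blocks are disjoint. Define
$$W=\exp\Big\{\frac\kappa2\sum_{k\in S}(D_k\cos\theta+ZO_k\sin\theta)\Big\}\in\mathcal K.$$

On each block, $2t\rho$ is $tD$ plus a multiple of the identity. By (C3), the logarithm of $W$ at $\exp(2t\rho)$ is, in the parallel frame,
$$-2t\rho+\sum_{k\in S}\{\xi_1(t)D_k+Z\xi_2(t)O_k\}.$$
So condition (i) of Lemma 2 holds, with
$$G(u)=-u+\frac{a\,\xi_1(t)}{\kappa q},\qquad V(u)=\xi_2(t)\sum_k\pi_kO_k.$$
Here $|V(u)|=c_1\xi_2(t)/\kappa$, where $c_1^2=2\varrho\sum_k\pi_k^2\ge\frac1{32}$.

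Put $u_1=aqt_1/\kappa\le a$. By (C2), $|G(0)|\le a/4$ and
$$G(0)-G(u_1)\le\frac{qt_1}\kappa+\frac{2\theta^2t_1}q\le\frac98\eta_1r\le\eta r.$$
This is (ii). Also by (C2), $|V|$ is increasing, and (iii) holds with $\delta=c\theta\tau$.

It remains to bound $16\theta^2\tau^2=\min(\tau^2,qr\tau)$. If $\kappa r\le2$, then $q=2$ and $\tau=\kappa r/2$, so this quantity is at least $\kappa r^2/4$. If $\kappa r>2$, then $\tau\ge\frac23$ and $q\ge\min(p,\kappa r)$, so it is at least $\frac49\omega(r)$. Lemma 2 now proves (10) under (M1).

For $p=2$, all matrices in the construction have determinant one. Under the metric of (M1), the matrices of determinant one in $\mathcal K$ form the unit ball of the hyperbolic plane of curvature $-\kappa^2$. This plane is totally geodesic in every space of (M2), so (10) holds there too.

### C.4 | A three-dimensional manifold

For small $\iota>0$, let $s_\iota$ be a smooth odd function with $|s_\iota|\le1$ and $s_\iota(w)=1$ for $w\ge\iota$. On $\mathbb R^3$, with coordinates $\mathbf x=(u,v)$ and $w$, take the metric
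$$du^2+dv^2+f^2dw^2,\qquad f=e^{\langle\mathbf k(w),\mathbf x\rangle},\qquad\mathbf k(w)=\big(\sqrt\kappa,\ \sqrt{\kappa^2-\kappa}\;s_\iota(w)\big).$$
It is complete, since $f$ is bounded below wherever $\mathbf x$ is bounded.

Let subscripts on $f$ denote derivatives in $\mathbf x$. In the coframe $(du,dv,f\,dw)$, the nonzero connection forms are $\pm f_i\,dw$, and the nonzero curvature forms are $\pm\sum_jf_{ij}\,dx^j\wedge dw$. Since $f_{ij}/f=k_ik_j$, the curvature operator has eigenvalues $0$, $0$ and $-|\mathbf k(w)|^2\ge-\kappa^2$. Thus (M3) holds, with $\mathcal K$ the unit ball about the origin.

With $\varphi=fw'$, the geodesic equations are
$$\mathbf x''=\mathbf k(w)\varphi^2,\qquad\varphi'=-\langle\mathbf k(w),\mathbf x'\rangle\varphi,\qquad w'=\varphi/f.\tag{C4}$$
In particular, straight lines in the plane $w=0$ are geodesics. We use $x_u=(u,0,0)$ and $a=1$. The map $(u,v,w)\mapsto(u,-v,-w)$ is an isometry that fixes this geodesic.

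First consider the limiting metric on $w\ge0$, in which $\mathbf k=\kappa\mathbf e$ with $\mathbf e=(\kappa^{-1/2},\sqrt{1-1/\kappa})$. This is the product of a line and a hyperbolic half-plane of curvature $-\kappa^2$. The boundary geodesic of the half-plane has direction $\mathbf e$. Let $y_+$ be the point of this half-plane at distance $\frac12$ from the origin and at angle $\theta=\frac14$ to $\mathbf e$. By Section C.2, its logarithm at $x_u$ has orthonormal coordinates
$$U(u)=\Big((-u,0)+\frac{\xi_1(t)}\kappa\,\mathbf e,\ \ \frac{\xi_2(t)}\kappa\Big),\qquad t=\sqrt\kappa\,u\in[0,\tfrac18].$$

We claim that in the smooth metric, $\mathrm{Log}_{x_u}y_+\to U(u)$ as $\iota\to0$, uniformly over this range. To see this, solve (C4) for unit time from $x_u$ with velocity $U(u)$. The right-hand sides are bounded uniformly in $u$ and $\iota$. The function $\varphi$ starts above a positive constant and solves a linear equation with bounded coefficient. So $w'$ is bounded below by a positive constant that does not depend on $u$ or $\iota$.

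The solution therefore leaves the layer $0\le w\le\iota$ after a time $O(\iota)$, and then obeys the limiting equations. Its endpoint converges to $y_+$ uniformly in $u$. The metrics are uniformly comparable on compact sets, and $\mathrm{Log}_{x_u}$ is 1-Lipschitz. This proves the claim.

Let $y_-$ be the image of $y_+$ under the isometry above. Given $Z$, let $W$ equal $y_Z$ or $(0,-Z/2,0)$, each with probability $\frac12$. These points lie in $\mathcal K$ for small $\iota$. By symmetry, condition (i) of Lemma 2 holds exactly. Up to errors that vanish uniformly as $\iota\to0$,
$$G(u)=-u+\frac{\xi_1(t)}{2\kappa^{3/2}},\qquad V(u)=\frac12\Big(0,\ \ \sqrt{1-1/\kappa}\;\frac{\xi_1(t)}\kappa-\frac12,\ \ \frac{\xi_2(t)}\kappa\Big).$$

Take $t_1=\eta_1\min(1,\sqrt\kappa\,r)$ and $u_1=t_1/\sqrt\kappa\le\eta r/2$. For the limiting expressions, (C2) gives $|G(0)|\le\frac14$ and $G(0)-G(u_1)\le\frac{17}{16}u_1$. The second coordinate of $V$ is nonpositive and nonincreasing. The third coordinate and its derivative in $t$ are both at least $c$. As $|V|\le1$, we get $d|V|/dt\ge c$.

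Hence, for small enough $\iota$, conditions (ii) and (iii) hold with $\delta=ct_1$. Lemma 2 gives $\mathcal R\ge c\min(\kappa r^2,1)$.

### C.5 | The covariance

Given any estimator of $\Gamma$, symmetrize it, which does not increase its error. Define $\hat\phi_1$ from it as in Section 2.3. Then
$$\|\hat\phi_1-\phi_1\|^2\le8\gamma^{-2}\|\hat\Gamma-\Gamma\|^2.$$
This follows from (B8) if $\|\hat\Gamma-\Gamma\|\le\gamma/2$. It is trivial otherwise, because the left side is at most two. The function $|\hat\phi_1|$ depends on neither the transport nor the sign, so it is an estimator of $|\phi_1|$. The covariance risk is therefore at least $\gamma^2\mathcal R/8$. This completes the proof of Theorem 3. ∎
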